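\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\Large\bf Loss of Nash Equilibrium and Persistence of the Stackelberg Solution in Linear-quadratic Mean-Field Games with Random Exit Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
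\maketitle

\begin{center}
\begin{minipage}{5.5in}
\noindent{\bf Abstract.} We ask whether the random exit of a leader can leave her followers without an equilibrium. The model is the scalar linear-quadratic mean-field Stackelberg game of Gou, Huang and Wang, without their assumption that the followers are equally efficient. The initial state is deterministic, the control coefficients do not vanish, and the mean before the exit is taken over all paths. For an arbitrary positive stopping time, we prove that the followers have an open-loop Nash equilibrium for every choice of the remaining coefficients if and only if the exit time is deterministic or their efficiencies are proportional up to the last possible exit time. Every nondeterministic exit time also admits counterexamples with stagewise constant coefficients. Nevertheless, the Stackelberg game always has exactly one solution, provided that ties among equilibria are broken in favor of the leader. When the followers' state weights are scaled, this solution passes analytically through the values at which the followers' game is singular.
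\end{minipage}
\end{center}

\section{Introduction}

In a Stackelberg game with several followers, the leader (she) commits to a strategy, and each follower (he) then takes part in a Nash game. Her problem makes sense only if that game has an equilibrium. With a single follower and positive quadratic weights this is automatic, and a large theory has grown out of \cite{Yong02}. Mean-field versions are treated in \cite{LXZ} for regime switching and in \cite{YXW} for random coefficients. With several followers, positivity is not enough. Deterministic linear-quadratic games can have no open-loop equilibrium \cite{Eisele}, and failures in infinite-horizon policy games were recently analyzed in \cite{Okano}. The classical finite-horizon game with a scalar state and positive weights, on the other hand, is uniquely solvable \cite{Engwerda}.

For stochastic and mean-field games, equilibria are characterized by forward-backward equations or coupled Riccati equations (see, for example, \cite{MP,SY}). If the coefficients are deterministic, the state splits into its mean and its fluctuation \cite{Yong13}. Random coefficients destroy this splitting. The resulting difficulties are studied in \cite{WY} for one controller and in \cite{YXW} for one follower, where no Nash game has to be solved.

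Gou, Huang and Wang \cite{GHW} introduced a scalar linear-quadratic mean-field stochastic Stackelberg differential game (LQ-MF-SSDG) with two followers whose leader leaves at a random time $\tau$, modeled as a default time (cf.\ \cite{Pham}). At time $\tau$ the coefficients change, and the mean-field term becomes a conditional expectation given $\F_\tau$. Let $b_i$ be the control coefficient of follower $i$ and $q_i$ his control weight, and call $l_i=b_i^2/q_i$ his \emph{efficiency}. Condition $(C)$ of \cite{GHW} requires $l_1=l_2$, and it is used there to solve Riccati equations. Since the state is scalar, one may expect this condition to be a mere convenience. The following one-period caricature suggests otherwise.

\begin{example}
A regulator keeps protecting a fish stock with probability $1/2$ and withdraws otherwise. Firm 1 can act only if she stays, and moves the stock from $x_0$ to $x_0+y_1$. Firm 2 can act only if she withdraws, and moves it to $x_0+y_2$. Afterwards a protected stock is multiplied by four. The expected stocks before and after this growth are
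$$
m_1=\tfrac12(2x_0+y_1+y_2),\qquad m_2=\tfrac12(5x_0+4y_1+y_2).
$$
Let firm $i$ minimize $\frac12y_i^2+2m_i^2$. The first-order conditions are
$$
2y_1+y_2=-2x_0,\qquad 4y_1+2y_2=-5x_0,
$$
so there is no equilibrium if $x_0\neq0$. Now let the regulator add $y_0$ to the stock when she stays. The right-hand sides become $-2x_0-y_0$ and $-5x_0-4y_0$, and the choice $y_0=-x_0/2$ restores solvability.
\end{example}

This raises two questions. For which exit times and efficiencies can the followers lose their equilibrium? Can a leader who is absent after $\tau$ always repair the loss? We answer both for the model of \cite{GHW}, with $N\ge2$ followers, a deterministic initial state and an arbitrary stopping time $0<\tau\le T$. Our contributions are the following.
\begin{enumerate}[(i)]
\item For given positive efficiencies, an equilibrium exists for all values of the other coefficients exactly when $\tau$ is deterministic or the ratios $l_i/l_j$ are constant up to the essential supremum of $\tau$ (Theorem \ref{t:class}). Thus $(C)$ is superfluous for a deterministic exit. For every other exit it is necessary on that interval, up to constant factors.
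\item For every nondeterministic $\tau$, nonexistence occurs even with coefficients that are constant in each stage (Theorem \ref{t:const}). When the followers' state weights are multiplied by a parameter, unique solvability fails only on a discrete set of \emph{resonances} (Theorem \ref{t:fred}).
\item If the leader's control coefficient does not vanish, the Stackelberg solution, with ties broken in her favor, exists and is unique without any relation between the efficiencies. It is analytic across the resonances (Theorem \ref{t:leader}), although the cost of an error by the leader blows up there (Theorem \ref{t:res}).
\end{enumerate}
To our knowledge, neither the classification nor the last two results have appeared before.

Section 2 formulates the game. Section 3 treats first the followers and then the leader, and Section 4 concludes.

\section{Problem Formulation}

Let $(\Omega,\F,(\F_t),\PP)$ satisfy the usual conditions, with $\F_0$ trivial. Let $B$ be a one-dimensional $(\F_t)$-Brownian motion and $\tau$ a stopping time with $0<\tau\le T$. Put
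$$
\chi(t)=\I_{t<\tau},\qquad \chi^c=1-\chi,\qquad G(t)=\PP(\tau>t),\qquad F=1-G,
$$
and let $\alpha$ and $\beta$ be the essential infimum and supremum of $\tau$. Thus $\tau$ is deterministic if and only if $\alpha=\beta$.

Let $\HH$ be the Hilbert space of square integrable progressive processes, with $\ip{u}{w}=\E\int_0^Tuw\,dt$. It is the orthogonal sum of $\HH_1=\chi\HH$ and $\HH_2=\chi^c\HH$. Let $\mathcal S$ be the space of continuous adapted processes with $\E\sup_t X^2(t)<\infty$. The leader chooses $v_0\in\HH_1$, and follower $i\in\{1,\dots,N\}$, $N\ge 2$, chooses $v_i\in\HH$. Sums over $i$ or $j$ run over the followers. The state satisfies
\begin{equation}\label{state}
dX=(aX+\ol a\,\ol X+w)\,dt+(cX+\ol c\,\ol X)\,dB_t,\qquad X(0)=x_0\in\mathbb R,
\end{equation}
where $w=b_0v_0+\sum_ib_iv_i$ is the total input and, as in \cite[Section 2]{GHW},
\begin{equation}\label{mean}
\ol X(t)=\chi(t)\,\E[X(t)]+\chi^c(t)\,\E[X(t)|\F_\tau].
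\end{equation}
A bar over any other process has the same meaning, whereas $\ol a,\ol c,\ol p_i,\ol d_0$ are names of coefficients.

\begin{defn}
Let $\Q_0,\dots,\Q_N$ be the symmetric bilinear forms on $\mathcal S$ with
\begin{align*}
\Q_i(X,X)&=\E\Big[\int_0^T\big(p_iX^2+\ol p_i\ol X^2\big)dt+r_iX^2(T)\Big],\qquad i\geq1,\\
\Q_0(X,X)&=\E\Big[\int_0^\tau\big(p_0X^2+\ol p_0\ol X^2\big)dt+r_0(\tau)Y^2\Big].
\end{align*}
Here $Y=(1+d_0(\tau))X(\tau)+\ol d_0(\tau)\ol X(\tau-)$ is the leader's state after her jump at $\tau$. For a parameter $\theta>0$, the objective functions are
$$
J_i=-\tfrac12\big[\theta\Q_i(X,X)+\ip{q_iv_i}{v_i}\big]\quad(i\ge1),\qquad
J_0=-\tfrac12\big[\Q_0(X,X)+\ip{q_0v_0}{v_0}\big].
$$
\end{defn}

\begin{prob}\label{prob}
A \emph{Nash equilibrium} for $v_0$ is a tuple $(v_1,\dots,v_N)$ in which each $v_i$ maximizes $J_i$ over $\HH$, the other controls being fixed. Find a \emph{Stackelberg solution}, that is, a maximizer of $J_0$ among all $(v_0,\dots,v_N)$ such that $(v_1,\dots,v_N)$ is a Nash equilibrium for $v_0$.
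\end{prob}

This is the optimistic, or strong, Stackelberg solution \cite{BAH}. It agrees with the definition in \cite{GHW} when every $v_0$ has a unique Nash equilibrium.

\begin{assumption}\label{ass}
Each $f\in\{a,\ol a,c,\ol c\}$ has the form $f=f_1\chi+f_2\chi^c$. For $i\ge1$, each $f_i\in\{b_i,p_i,\ol p_i,q_i\}$ has the form $f_i=f_{i,1}\chi+f_{i,2}\chi^c$. Moreover:
\begin{enumerate}[$(A)$]
\item the stage components of $a,\ol a,c,\ol c,b_i$, as well as $b_0,d_0,\ol d_0$, are bounded deterministic Borel functions on $[0,T]$;
\item the stage components of $p_i,\ol p_i,q_i$, as well as $p_0,\ol p_0,q_0,r_0$, are positive continuous deterministic functions on $[0,T]$, and $r_1,\dots,r_N$ are positive constants.
\end{enumerate}
\end{assumption}

\begin{remark}
(i) We keep conditions $(A)$ and $(B)$ of \cite{GHW}. We do not assume that the efficiencies $l_i=b_i^2/q_i=l_{i,1}\chi+l_{i,2}\chi^c$ coincide, or that $\tau$ has an intensity. (ii) The parameter $\theta$ can be absorbed into the state weights $p_i,\ol p_i,r_i$, so it does not enlarge the class of games. (iii) The expectation $\E[X(t)]$ in \eqref{mean} includes the paths on which the exit has already occurred. Hence second-stage controls influence the first stage, and we do not use the backward induction of \cite{GHW}, which solves the second stage on its own. Our results concern \eqref{mean} as written. They make no claim about variants in which the first-stage mean is computed from the first-stage equation alone.
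\end{remark}

\section{Main results}

We begin by reducing the followers' game to one operator equation. The letter $C$ denotes a constant that may change from line to line. Since $\E\ol X^2(t)\le2\E X^2(t)$, Picard iteration shows that, for $U\in\mathcal S$, the equation
$$
X=U+\int_0^\cdot(aX+\ol a\,\ol X)\,ds+\int_0^\cdot(cX+\ol c\,\ol X)\,dB_s
$$
has a unique solution $X=\Lambda U$, and that $\E\sup_{s\le t}X^2(s)\le C\E\sup_{s\le t}U^2(s)$. By Gronwall's inequality, the operator $\Lambda$ is a locally Lipschitz function of $(a,\ol a,c,\ol c)$ in the supremum norm. Set $\Phi=\Lambda1$ and $Lw=\Lambda\int_0^\cdot w\,ds$, so that \eqref{state} reads $X=x_0\Phi+Lw$.

We call an operator $V$ on $\HH$ \emph{Volterra} if $\E|Vw(t)|^2\le C\int_0^t\E w^2(s)ds$. Then $\|V^n\|^2\le(CT)^n/n!$, so $I+V$ and $I+V^*$ are invertible. As an operator on $\HH$, $L$ is Volterra.

For $0\le i\le N$, define a self-adjoint operator $K_i\ge0$ and a vector $k_i\in\HH$ by
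$$
\ip{K_iw}{u}=\Q_i(Lw,Lu),\qquad \ip{k_i}{u}=\Q_i(\Phi,Lu),
$$
and put
$$
\K=\sum_il_iK_i,\qquad k=\sum_il_ik_i.
$$
These objects are also defined when some state weights vanish. They depend continuously, in norm, on the coefficients in the supremum norm.

\begin{lemma}\label{l:nash}
The Nash equilibria for $v_0$ correspond bijectively to the solutions $w\in\HH$ of
\begin{equation}\label{nash}
(I+\theta\K)w=b_0v_0-\theta x_0k.
\end{equation}
Here $w$ is the total input, and
\begin{equation}\label{vi}
v_i=-\theta q_i^{-1}b_i(K_iw+x_0k_i),\qquad i\ge1.
\end{equation}
\end{lemma}

\begin{proof}
The functional $J_i$ is concave in $v_i$, and its first-order condition is \eqref{vi}. Multiplying by $b_i$ and summing gives \eqref{nash}. Conversely, if $w$ solves \eqref{nash}, then the controls \eqref{vi} have total input $w$.
\end{proof}

\subsection{Nash equilibrium for followers: existence}

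In this subsection the lemmas are stated for $\theta=1$. Following the splitting of \cite{Yong13}, consider on $[0,T]$ the system
\begin{equation}\label{ric}
\begin{cases}
-\varphi_i'=(2a_2+c_2^2)\varphi_i+p_{i,2}-\varphi_i\sum_jl_{j,2}\varphi_j,\\
-\psi_i'=2(a_2+\ol a_2)\psi_i+(c_2+\ol c_2)^2\varphi_i+p_{i,2}+\ol p_{i,2}-\psi_i\sum_jl_{j,2}\psi_j,\\
\varphi_i(T)=\psi_i(T)=r_i.
\end{cases}
\end{equation}
Once the sums are regarded as given, each equation is linear with positive data. Hence the local solution is positive. The quadratic terms can then be dropped to obtain an upper bound, so the solution exists on all of $[0,T]$.

Let $\rho$ be either $\tau$ or $\beta$, and write $\check X=X-\ol X$. Define
$$
\Pi_iX=\I_{t\ge\rho}\big(\varphi_i\check X+\psi_i\ol X\big),\qquad
\Sigma=\sum_il_i\Pi_i,\qquad V=\sum_i\Pi_iLl_i.
$$
Each $\Pi_i$ is self-adjoint on $\HH$, and $\Sigma L$ and $V$ are Volterra. Define $K_i^\rho\ge0$ by $\ip{K_i^\rho w}{u}=\Q_i^\rho(Lw,Lu)$, where
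$$
\Q_i^\rho(X,Z)=\E\Big[\int_0^\rho\big(p_iXZ+\ol p_i\ol X\,\ol Z\big)dt+\big(\varphi_i\check X\check Z+\psi_i\ol X\,\ol Z\big)(\rho)\Big].
$$
For $\rho=\tau$ the terminal term is $\psi_i(\tau)X(\tau)Z(\tau)$. The next lemma is a partial form of the classical link between Riccati equations and Volterra factorizations (cf.\ \cite{Schumitzky}).

\begin{lemma}\label{l:fact}
For $\rho\in\{\tau,\beta\}$,
\begin{equation}\label{fact}
I+\K=(I+V^*)(I+\Sigma L)+\sum_il_iK_i^\rho.
\end{equation}
\end{lemma}

\begin{proof}
Let $X=Lw$ and $Z=Lu$. On $[\tau,T]$,
$$
d\ol X=\big[(a_2+\ol a_2)\ol X+\ol w\big]dt,\qquad
d\check X=(a_2\check X+\check w)dt+\big[c_2\check X+(c_2+\ol c_2)\ol X\big]dB_t,
$$
and likewise for $Z$. Apply It\^o's formula to $\varphi_i\check X\check Z+\psi_i\ol X\,\ol Z$ on $[\rho,T]$. The event $\{t\ge\rho\}$ belongs to $\F_\tau$, so on it the product of a barred and a checked factor has mean zero. By \eqref{ric},
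\begin{equation}\label{form}
\Q_i(X,Z)=\Q_i^\rho(X,Z)+\ip{\Pi_iX}{u}+\ip{\Pi_i(w+\Sigma X)}{Z}.
\end{equation}
That is, $K_i=K_i^\rho+\Pi_iL+L^*\Pi_i(I+\Sigma L)$. Multiply by $l_i$ and sum.
\end{proof}

\begin{lemma}\label{l:suff}
The operator $I+\K$ is invertible in each of the following cases:
\begin{enumerate}[(i)]
\item $l_i=\kappa_il$ a.e.\ on $(0,\beta)\times\Omega$, for constants $\kappa_i>0$ and a bounded process $l\ge0$;
\item $\tau$ is deterministic;
\item $\ol a_1$, $\ol c_1$ and all $\ol p_{i,1}$ are replaced by zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The idea is that the game up to time $\beta$ is a weighted potential game \cite{MS}. Take $\rho=\beta$, and let $P$ be multiplication by $\I_{[0,\beta)}$. Then $K_i^\beta=PK_i^\beta P$, $V^*P=0$ and $P\Sigma=0$. With $K=\sum_i\kappa_iK_i^\beta\ge0$, identity \eqref{fact} becomes
$$
I+\K=(I+V^*)(I+lK)(I+\Sigma L).
$$
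The middle factor is invertible because $I+l^{1/2}Kl^{1/2}$ is.

In the other two cases we take $\rho=\tau$ and redefine $\Pi_i$ on $[0,\tau)$ so that \eqref{form} holds without the term $\Q_i^\tau$. The new $\Pi_i$ will be self-adjoint, with $\E|\Pi_iX(t)|^2\le C\E X^2(t)$. Then $I+\K=(I+V^*)(I+\Sigma L)$ is invertible.

(ii) Solve \eqref{ric} on $[0,\tau]$ with the first-stage coefficients and both terminal values equal to $\psi_i(\tau)$. Use this solution to define $\Pi_i$ on $[0,\tau)$, and repeat the computation of Lemma \ref{l:fact} there with $\ol X=\E X$.

(iii) For a bounded progressive process $\sigma\ge0$ and $t\le\tau$, set
\begin{gather*}
\Gamma_\sigma(t)=\exp\Big(\int_0^t\big(a_1-\tfrac12c_1^2-\tfrac12\sigma\big)ds+\int_0^tc_1dB_s\Big),\\
\pi_i^\sigma(t)=\Gamma_\sigma^{-2}(t)\,\E\Big[\psi_i(\tau)\Gamma_\sigma^2(\tau)+\int_t^\tau p_{i,1}\Gamma_\sigma^2ds\,\Big|\,\F_t\Big],
\end{gather*}
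taking c\`adl\`ag versions. For $s\ge t$ we have
$$
\frac{\Gamma_\sigma^2(s)}{\Gamma_\sigma^2(t)}=e^{-\int_t^s\sigma}\,\frac{\Gamma_0^2(s)}{\Gamma_0^2(t)},\qquad
\E\Big[\sup_{s\ge t}\frac{\Gamma_0^2(s)}{\Gamma_0^2(t)}\,\Big|\,\F_t\Big]\le C.
$$
Therefore $0\le\pi_i^\sigma\le C$ and
$|\pi_i^\sigma(t)-\pi_i^{\tilde\sigma}(t)|\le C\int_t^T\|\sigma(s)-\tilde\sigma(s)\|_{L^\infty}ds$,
with $C$ independent of $\sigma$ and $\tilde\sigma$. For large $\lambda$, the map $\sigma\mapsto\chi\sum_jl_j\pi_j^\sigma$ is thus a contraction in the norm $\operatorname{ess\,sup}e^{\lambda t}|\sigma|$. Let $\sigma$ be its fixed point, and drop the index $\sigma$.

On $[0,\tau]$, the process $\Gamma^2\pi_i+\int_0^\cdot p_{i,1}\Gamma^2ds$ is a martingale. Also $d(X/\Gamma)=\Gamma^{-1}(w+\frac12\sigma X)dt$ for $X=Lw$, and likewise for $Z=Lu$. By the product rule,
$$
\pi_iXZ+\int_0^\cdot\big[p_{i,1}XZ-\pi_iXu-\pi_i(w+\sigma X)Z\big]ds
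$$
is a local martingale on $[0,\tau]$ starting from zero. Its supremum is integrable, so its value at $\tau$ has mean zero. Since $\pi_i(\tau)=\psi_i(\tau)$, the choice $\Pi_iX=\pi_iX$ on $[0,\tau)$ has the required property.
\end{proof}

Case (iii) serves as a reference for the general game.

\begin{thm}\label{t:fred}
For every $\theta>0$, the operator $I+\theta\K$ is Fredholm of index zero. The set of resonances
$$
\mathcal R=\{\theta>0:\ I+\theta\K\text{ is not invertible}\}
$$
has no accumulation point in $[0,\infty)$. For $\theta\notin\mathcal R$, there is a unique Nash equilibrium for every $x_0$ and $v_0$.
\end{thm}

\begin{proof}
Mark the objects of Lemma \ref{l:suff}(iii) by a superscript $0$. The map $w\mapsto m=\E[Lw]$ is bounded from $\HH$ to $H^1(0,T)$, hence compact into $L^2(0,T)$. Moreover,
\begin{gather*}
(L-L^0)w=\Lambda^0\Big(\int_0^\cdot\chi\ol a_1m\,ds+\int_0^\cdot\chi\ol c_1m\,dB_s\Big),\\
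(\Q_i-\Q_i^0)(X,Z)=\int_0^T\ol p_{i,1}G\,\E X\,\E Z\,dt.
\end{gather*}
Thus $\K-\K^0$ is compact. By Lemma \ref{l:suff}(iii), $I+\theta\K^0$ is invertible on $[0,\infty)$, and hence on a connected complex neighborhood of this half-line. There, $(I+\theta\K^0)^{-1}(I+\theta\K)$ is an analytic family of the form identity plus compact, and it equals $I$ at $\theta=0$. By the analytic Fredholm theorem \cite[Theorem VI.14]{RS}, such a family is invertible outside a set with no accumulation point in its domain. The last assertion follows from Lemma \ref{l:nash}.
\end{proof}

\subsection{Nash equilibrium for followers: nonexistence}

Let $\A$ be a bounded operator on $\HH$ and $f\in\HH$. We call $(\A,f)$ \emph{obstructed} if $\A$ has an isolated, algebraically simple, negative eigenvalue whose Riesz projection does not annihilate $f$. This property is unchanged if we pass to $(D^{-1}\A D,\delta D^{-1}f)$, with $D$ invertible and $\delta\neq0$.

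\begin{lemma}\label{l:obs}
The obstructed pairs form an open set in the norm topology. If $(\K,k)$ is obstructed, then for some $\theta>0$ there is no Nash equilibrium when $x_0\ne0$ and $v_0=0$.
\end{lemma}

\begin{proof}
The Riesz projection $P$ for a small circle centered at the eigenvalue depends continuously on the operator and keeps rank one \cite[Chapter IV, \S3]{Kato}. The single eigenvalue inside the circle stays real, because the operator is real. This proves openness. If $\lambda<0$ is the eigenvalue of $\K$ and $\theta=-1/\lambda$, then $P(I+\theta\K)=0$ and $Pk\neq0$. So \eqref{nash} has no solution.
\end{proof}

\begin{lemma}\label{l:nec}
Suppose that $\alpha<\beta$, that the stage components of $l_1$ and $l_2$ are positive a.e., and that $l_1/l_2$ is not a.e.\ constant on $(0,\beta)\times\Omega$. Put $\ol a=c=\ol c=0$. Then $a$ and the followers' state weights can be chosen, in accordance with Assumption \ref{ass}, so that $(\K,k)$ is obstructed.
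\end{lemma}

\begin{proof}
Fix $t_0\in(\alpha,\beta)$ such that $l_1/l_2$ is not a.e.\ constant on $(0,t_0)\times\Omega$. For $s\le t_0$, put
$$
h(s)=\PP(\tau>t_0|\F_s),\qquad \nu(s)=\E h^2(s).
$$
The filtration is right-continuous and $\F_0$ is trivial, so $\nu(0+)=G^2(t_0)>0$. Since $h(s)=0$ on $\{\tau\le s\}$, the Cauchy--Schwarz inequality gives $\nu(s)\ge G^2(t_0)/G(s)>G^2(t_0)$ for $s>\alpha$. Hence $\nu$ is not a.e.\ constant on $(0,t_0)$.

\emph{Step 1: a negative determinant.} For a positive Lipschitz function $R$ on $[0,t_0]$, set
\begin{gather*}
A_i(\gamma_1,\gamma_2)=\E\int_0^{t_0}R\,l_i(1+\gamma_1h)(1+\gamma_2h)\,ds,\\
\Delta=A_1(\gamma_1,\gamma_1)A_2(\gamma_2,\gamma_2)-A_1(\gamma_1,\gamma_2)A_2(\gamma_1,\gamma_2).
\end{gather*}
We claim that $\Delta<0$ for some $R$ and some $\gamma_1,\gamma_2>-1$. Suppose not. Since $\Delta$ vanishes for $\gamma_1=\gamma_2$, so does $\partial\Delta/\partial\gamma_2$. This says that $A_1A_2'=A_1'A_2$ for the polynomials
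$$
A_i(\gamma):=A_i(\gamma,\gamma)=\int R\,\E l_i+2\gamma G(t_0)\int R\,l_{i,1}+\gamma^2\int R\,l_{i,1}\nu,
$$
where the integrals are over $(0,t_0)$. The two polynomials are therefore proportional for every $R$. In particular,
$$
\int R\,l_{1,1}\int R\,l_{2,1}\nu-\int R\,l_{2,1}\int R\,l_{1,1}\nu=0.
$$
This quadratic form in $R$ vanishes on an open subset of the Lipschitz functions. It thus vanishes on all of them, and on $L^2(0,t_0)$ by density. Its symmetric kernel is then zero. With $\kappa=l_{1,1}/l_{2,1}$, this means
$$
\big(\kappa(s)-\kappa(s')\big)\big(\nu(s)-\nu(s')\big)=0\qquad\text{for a.e. }(s,s').
$$
Choose $y$ such that $\{\nu\le y\}$ and $\{\nu>y\}$ both have positive measure. Then $\kappa(s)=\kappa(s')$ a.e.\ on the product of these sets, so $\kappa$ is a.e.\ constant. The linear coefficients now show that $A_1=\kappa A_2$ for every $R$. The constant coefficients give $\E l_1=\kappa\E l_2$, that is, $(l_{1,2}-\kappa l_{2,2})F=0$ a.e. Hence $l_1=\kappa l_2$ a.e.\ on $(0,t_0)\times\Omega$, a contradiction.

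\emph{Step 2: the drift.} Fix $R,\gamma_1,\gamma_2$ with $\Delta<0$, and normalize $R(t_0)=1$. Let $t_j=t_0+j\varepsilon<\beta$ for $j=1,2$. On $[0,t_0]$ put $a_1=a_2=-R'/(2R)$. After $t_0$ put $a_2=0$. Take $a_1$ constant on $(t_0,t_1]$ and on $(t_1,t_2]$, with $\int_{t_0}^{t_j}a_1=\log(1+\gamma_j)$, and zero after $t_2$. Then
$$
\E[Lw(t)]=\ip{g_t}{w},\qquad g_t(s)=\I_{s<t}\,\E\big[e^{\int_s^ta}\big|\F_s\big],
$$
and $t\mapsto g_t$ is continuous in $\HH$. As $\varepsilon\to0$, the variable $\exp\int_{t_0}^{t_j}a$ converges boundedly and a.s.\ to $1+\gamma_j\I_{\tau>t_0}$. Hence $g_{t_j}\to\I_{[0,t_0)}\sqrt R\,(1+\gamma_jh)$ in $\HH$. The $2\times2$ matrix $M_{ij}=\ip{g_{t_i}}{l_jg_{t_j}}$ thus satisfies $\det M\to\Delta$. Fix $\varepsilon$ with $\det M<0$.

\emph{Step 3: the weights.} The vector $z=(\E\Phi(t_1),\E\Phi(t_2))$ has positive entries. Choose $W=\operatorname{diag}(\omega_1,\omega_2)$, with $\omega_j>0$, so that $Wz$ is not parallel to $M^{-1}z$. Then $MW$ has one positive and one negative eigenvalue, and $z$ is not an eigenvector. Define $S_1:\mathbb R^2\to\HH$ and $S_2:\HH\to\mathbb R^2$ by
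$$
S_1y=\omega_1y_1l_1g_{t_1}+\omega_2y_2l_2g_{t_2},\qquad S_2w=\big(\ip{g_{t_1}}{w},\ip{g_{t_2}}{w}\big).
$$
Since $S_2S_1=MW$ is invertible, $\HH=\operatorname{Ran}S_1\oplus\ker S_2$. In this decomposition $S_1S_2$ acts as $MW\oplus0$. So $(S_1S_2,S_1z)$ is obstructed.

For $j=1,2$, let $\phi_{j,n}$ be a continuous probability density supported in $[t_j,t_j+1/n]$. Put $\ol p_{j,1}=\omega_j\phi_{j,n}/G(t_j)+1/n$, and let all other state weights of all followers equal $1/n$. For $j=1,2$,
$$
K_j=\int_0^T\ol p_{j,1}G\,\ip{g_t}{\cdot}\,g_t\,dt+O(1/n),\qquad
k_j=\int_0^T\ol p_{j,1}G\,\E\Phi(t)\,g_t\,dt+O(1/n),
$$
while $K_j$ and $k_j$ are $O(1/n)$ for $j>2$. As $G$ is right-continuous, $(\K,k)\to(S_1S_2,S_1z)$ in norm. By Lemma \ref{l:obs}, $(\K,k)$ is obstructed for large $n$.
\end{proof}

We can now give the classification.

\begin{thm}\label{t:class}
Fix $\tau$ and the coefficients $b_i,q_i$ of the followers, with $b_{i,1}b_{i,2}\neq0$ a.e.\ for all $i$. Let $\theta$ and the remaining coefficients range over all values allowed by Assumption \ref{ass}. The following are equivalent.
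\begin{enumerate}[(a)]
\item There is always a unique Nash equilibrium, for every $x_0$ and $v_0$.
\item There is always a Nash equilibrium for $x_0=1$ and $v_0=0$.
\item Either $\tau$ is deterministic, or every ratio $l_i/l_j$ is a.e.\ constant on $(0,\beta)\times\Omega$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemmas \ref{l:nash} and \ref{l:suff} show that (c) implies (a), and (a) trivially implies (b). If (c) fails, relabel the followers and apply Lemmas \ref{l:nec} and \ref{l:obs} to see that (b) fails.
\end{proof}

\begin{remark}
In Lemma \ref{l:nec} the state equation is just $dX=(aX+w)dt$, and the mean field enters only the objective functions. By Lemma \ref{l:suff}(ii) and (iii), neither the first-stage mean field nor the randomness of $\tau$ causes a failure on its own. Together they can cause one, however close $\tau$ is to being deterministic.
\end{remark}

The weights in Lemma \ref{l:nec} are concentrated near two instants. To show that this is not essential, we use a second construction, in which one follower acts on the first stage only through the mean. It relies on Jentzsch's theorem \cite[Chapter V, \S\S5--6]{Schaefer}: if an integral operator on $L^2$ of a nonzero finite measure has a bounded and strictly positive kernel, then its spectral radius is a positive, algebraically simple eigenvalue, and the corresponding eigenfunctions of the operator and of its adjoint can be chosen strictly positive a.e.

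\begin{thm}\label{t:const}
Let $\tau$ be nondeterministic. Among the coefficients that satisfy Assumption \ref{ass} and are constant in each stage, there is a nonempty open set with the following property: for each of its points there is $\theta>0$ such that no Nash equilibrium exists when $x_0\neq0$ and $v_0=0$.
\end{thm}

\begin{proof}
By Lemma \ref{l:obs}, it suffices to find stagewise constant coefficients with nonnegative state weights for which $(\K,k)$ is obstructed. For small $\delta>0$, take
$$
a=c=\ol c=0,\qquad \ol a=\delta^2,\qquad q_i=1,\qquad l_1=\delta\chi,\qquad l_2=\delta^{-3}\chi^c.
$$
Let $r_1=p_{2,1}=1$, and let all other state weights of the followers vanish. Then $\Phi=1+O(\delta^2)$ and $Lw=\int_0^\cdot w\,ds+O(\delta^2\|w\|)$ in $\mathcal S$. For $u\in\HH_2$ we have, in $\HH$,
$$
\chi(t)Lu(t)=\delta^2\chi(t)\int_0^t\E[Lu(s)]\,ds=\delta^2\chi(t)\int_0^t(t-s)\E u(s)\,ds+O(\delta^4\|u\|).
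$$
With respect to $\HH=\HH_1\oplus\HH_2$, it follows that
$$
\K=\begin{bmatrix}O(\delta)&\delta\A_{12}+O(\delta^3)\\ \delta^{-1}\A_{21}+O(\delta)&O(\delta)\end{bmatrix},\qquad
k=\begin{bmatrix}O(\delta)\\ \delta^{-1}f+O(\delta)\end{bmatrix},
$$
where
\begin{gather*}
\A_{12}u(t)=\chi(t)\,\E\Big[\int_0^Tu\,ds\,\Big|\,\F_t\Big],\qquad f(s)=\chi^c(s)\int_s^T(t-s)G(t)\,dt,\\
\A_{21}w(s)=\chi^c(s)\int_s^T(t-s)\,\E\Big[\chi(t)\int_0^tw(r)\,dr\Big]dt.
\end{gather*}
Let $D=\operatorname{diag}(\delta,1)$. As $\delta\to0$, the pair $(D^{-1}\K D,\delta D^{-1}k)$ converges in norm to $(\A,(0,f))$, where
$$
\A=\begin{bmatrix}0&\A_{12}\\ \A_{21}&0\end{bmatrix}.
$$
It remains to show that this limit is obstructed.

Let $\mathcal D\subset\HH_2$ consist of the processes $\chi^c\phi$ with $\phi$ deterministic and zero outside $(\alpha,\beta)$. We identify $\mathcal D$ with $L^2((\alpha,\beta),F(y)dy)$. Then $f$ is a strictly positive element of $\mathcal D$. The operator $\A_{21}$ maps into $\mathcal D$, and it is compact by the Arzel\`a--Ascoli theorem. On $\mathcal D$, the operator $\A_{21}\A_{12}$ has the kernel
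$$
\frac1{F(y)}\int_s^T(t-s)\int_0^t\E\big[\chi(t)\,\PP(\tau\le y|\F_r)\big]\,dr\,dt,\qquad s,y\in(\alpha,\beta).
$$
The expectation lies in $[0,F(y)]$. As $r\downarrow0$ it tends to $G(t)F(y)$, which is positive for $t<\beta$. So the kernel is bounded and strictly positive.

Let $\varrho>0$ be the eigenvalue given by Jentzsch's theorem. It is algebraically simple for $\A_{21}\A_{12}$ on $\HH_2$, whose range lies in $\mathcal D$, and hence also for $\A_{12}\A_{21}$. Thus it has algebraic multiplicity two for the compact operator $\A^2$. Since $\A$ is similar to $-\A$ via $\operatorname{diag}(1,-1)$, the number $-\sqrt\varrho$ is an isolated, algebraically simple eigenvalue of $\A$.

The kernel of its Riesz projection is the orthogonal complement of a vector $(\xi_1,\xi_2)\neq0$ with
$$
\A_{21}^*\xi_2=-\sqrt\varrho\,\xi_1,\qquad \A_{12}^*\xi_1=-\sqrt\varrho\,\xi_2.
$$
The orthogonal projection of $\xi_2$ onto $\mathcal D$ is nonzero, since otherwise $\A_{21}^*\xi_2=0$ and both components would vanish. This projection is a $\varrho$-eigenfunction of the adjoint of $\A_{21}\A_{12}|_{\mathcal D}$, so it has a strict sign. Hence $\ip{\xi_2}{f}\neq0$.
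\end{proof}

\subsection{Stackelberg solution without proportional efficiencies}

By Lemma \ref{l:nash}, Problem \ref{prob} amounts to minimizing
\begin{equation}\label{cost}
\ip{q_0v_0}{v_0}+\ip{K_0w}{w}+2x_0\ip{k_0}{w}
\end{equation}
over the pairs $(v_0,w)\in\HH_1\times\HH$ that satisfy \eqref{nash}. The leader neither acts nor pays after $\tau$. At a resonance, she might therefore be indifferent between different equilibria, or unable to influence the obstruction to their existence. The next two lemmas exclude both possibilities. The second is a unique continuation property of the adjoint system, a device familiar from Stackelberg--Nash controllability \cite{DL}. In both proofs we absorb $\theta$ into the weights and use Lemma \ref{l:fact} with $\rho=\tau$.

\begin{lemma}\label{l:observe}
If $(I+\theta\K)w=0$ and $\ip{K_0w}{w}=0$, then $w=0$.
\end{lemma}

\begin{proof}
Let $X=Lw$. Since $p_0,\ol p_0>0$, both $X$ and $\ol X$ vanish on $[0,\tau)$. By continuity, $X(\tau)=0$. Hence $K_i^\tau w=0$ for all $i\ge 1$, and \eqref{fact} gives $(I+V^*)(I+\Sigma L)w=0$. Both factors are invertible.
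\end{proof}

\begin{lemma}\label{l:control}
If $(I+\theta\K^*)\xi=0$ and $\xi\in\HH_2$, then $\xi=0$.
\end{lemma}

\begin{proof}
If $\alpha=T$, then $\HH_2=\{0\}$, so assume $\alpha<T$. Put $X_i=L(l_i\xi)$ and
\begin{gather*}
\zeta=(I+V)\xi=\xi+\sum_i\Pi_iX_i\in\HH_2,\\
f=\sum_ip_{i,1}X_i,\qquad g=\sum_i\psi_i(\tau)X_i(\tau),\qquad \eta=G\sum_i\ol p_{i,1}\E X_i.
\end{gather*}
It suffices to show that $\zeta=0$. Taking adjoints in \eqref{fact}, we find that for all $u\in\HH$ and $Z=Lu$,
\begin{equation}\label{weak}
\ip{\zeta}{u+\Sigma Z}+\E\Big[\int_0^\tau fZ\,dt+gZ(\tau)\Big]+\int_0^T\eta\,\E Z\,dt=0.
\end{equation}

\emph{Step 1: test processes.} Let $\phi\in C[0,T]$ with $\phi(0)=0$, and let $y\in\HH_2$. Let $Z\in\mathcal S$ equal $\phi$ on $[0,\tau]$ and solve the state equation on $[\tau,T]$ with the input $u=y-\Sigma Z\in\HH_2$. We claim that \eqref{weak} still holds for $(u,Z)$.

Indeed, $Z=\Lambda U+Lu$ for a process $U\in\mathcal S$ that starts from zero and is constant after $\tau$. Extend $U$ by zero to negative times, and put $u_n(t)=n\chi(t)[U(t)-U(t-1/n)]$. Then $u_n\in\HH_1$, and
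$$
\int_0^tu_n\,ds=n\int_{t\wedge\tau-1/n}^{t\wedge\tau}U\,ds.
$$
These processes converge to $U$ in $\mathcal S$, by uniform continuity of the paths and dominated convergence. So $L(u_n+u)\to Z$ in $\mathcal S$. Since $\ip{\zeta}{u_n}=0$, the claim follows by applying \eqref{weak} to $u_n+u$.

\emph{Step 2: two identities.} Define the deterministic functions
$$
\mu=a_2+\ol a_2-\sum_jl_{j,2}\psi_j,\qquad z(s)=-\int_s^Te^{\int_s^t\mu}\eta(t)\,dt,
$$
so that $z'=\eta-\mu z$. On $[\tau,T]$ we have $\ol Z'=\mu\ol Z+\ol y$. Hence
$$
\E Z(t)=G(t)\phi(t)+\E\big[\I_{\tau\le t}\,\phi(\tau)e^{\int_\tau^t\mu}\big]+\int_0^te^{\int_s^t\mu}\,\E y(s)\,ds.
$$
By Fubini's theorem, \eqref{weak} becomes
$$
\ip{\zeta-z}{y}+\int_0^T\phi\,\big(\E[\chi f]+G\eta\big)dt+\E\big[\phi(\tau)\big(g-z(\tau)\big)\big]=0.
$$
Taking $\phi=0$ gives $\zeta=\chi^cz$. Taking $y=0$ and letting $\phi\to\I_{(0,t]}$ boundedly and pointwise gives
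\begin{equation}\label{jump}
\E\big[\I_{\tau\le t}\,z(\tau)\big]=\E\big[\I_{\tau\le t}\,g\big]+\int_0^t\big(\E[\chi f]+G\eta\big)ds.
\end{equation}

\emph{Step 3: a forward estimate.} Put $m=\sum_i|\E X_i|$ and $H(t)=\int_0^tF|z|\,ds$. Before $\tau$ the input of $X_i$ vanishes, so Gronwall's inequality gives
\begin{equation}\label{pre}
\E X_i^2(t\wedge\tau)\le C\int_0^tm^2ds.
\end{equation}
After $\tau$ we have $\xi=z-\sum_j\Pi_jX_j$, and therefore
$$
\ol X_i'=(a_2+\ol a_2)\ol X_i+l_{i,2}\Big(z-\sum_j\psi_j\ol X_j\Big),\qquad \ol X_i(\tau)=X_i(\tau).
$$
Thus $\sum_i|\ol X_i(t)|\le C\big(\sum_i|X_i(\tau)|+\int_\tau^t|z|\,ds\big)$ on $\{\tau\le t\}$. Now
$$
\E X_i=\E[\chi X_i]+\E[\chi^c\ol X_i],\qquad \E\Big[\I_{\tau\le t}\int_\tau^t|z|\,ds\Big]=H(t).
$$
Together with \eqref{pre}, this yields $m^2(t)\le C\int_0^tm^2ds+CH^2(t)$. Since $H$ is nondecreasing, $m\le CH$. The definition of $\eta$, \eqref{jump} and \eqref{pre} now give
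\begin{equation}\label{key}
|\eta(t)|+\big|\E[\I_{\tau\le t}\,z(\tau)]\big|\le CH(t).
\end{equation}

\emph{Step 4: conclusion.} For $t>\alpha$ we have $F(t)>0$ and $H(t)\le(t-\alpha)F(t)\sup_{[\alpha,t]}|z|$. Dividing \eqref{key} by $F(t)$ shows that $\E[z(\tau)|\tau\le t]\to0$ as $t\downarrow\alpha$. As $z$ is continuous, $z(\alpha)=0$. Moreover, \eqref{key} and $z'=\eta-\mu z$ give $|z'(t)|\le C\sup_{[\alpha,t]}|z|$ for a.e.\ $t>\alpha$. By Gronwall's inequality, $z=0$ on $[\alpha,T]$. Hence $\zeta=\chi^cz=0$.
\end{proof}

On $\HH_1\times\HH$, define $\mathcal C_\theta(v_0,w)=(I+\theta\K)w-b_0v_0$ and $\mathcal M=\operatorname{diag}(q_0,K_0)$.

\begin{lemma}\label{l:saddle}
If $b_0\ne0$ a.e., then $\mathcal C_\theta$ maps onto $\HH$ for every $\theta>0$. Moreover, $\mathcal M$ is coercive on $\ker\mathcal C_\theta$, locally uniformly in $\theta>0$.
\end{lemma}

\begin{proof}
By Theorem \ref{t:fred}, the range of $\mathcal C_\theta$ contains a closed subspace of finite codimension, so it is closed. A vector $\xi$ orthogonal to it satisfies $(I+\theta\K^*)\xi=0$ and $\chi b_0\xi=0$. Lemma \ref{l:control} gives $\xi=0$.

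If the second assertion fails, there are $\theta_n\to\theta>0$ and unit vectors $(v_0^n,w^n)\in\ker\mathcal C_{\theta_n}$ with $\ip{q_0v_0^n}{v_0^n}+\ip{K_0w^n}{w^n}\to0$. Then $v_0^n\to0$ and $(I+\theta\K)w^n\to0$. Since $I+\theta\K$ is Fredholm, a subsequence of $w^n$ converges to a unit vector $w$ in its kernel. As $\ip{K_0w}{w}=0$, this contradicts Lemma \ref{l:observe}.
\end{proof}

These lemmas lead to the main result on the leader's problem.

\begin{thm}\label{t:leader}
Let Assumption \ref{ass} hold and let $b_0\neq0$ a.e. For every $x_0$ and every $\theta>0$, resonant or not, Problem \ref{prob} has exactly one Stackelberg solution $(v_0^*,\dots,v_N^*)$. It is given by \eqref{vi} and the unique solution $(v_0,w,\xi)\in\HH_1\times\HH\times\HH$ of
\begin{equation}\label{kkt}
\begin{cases}
q_0v_0-\chi b_0\xi=0,\\
K_0w+(I+\theta\K^*)\xi=-x_0k_0,\\
(I+\theta\K)w-b_0v_0=-\theta x_0k.
\end{cases}
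\end{equation}
The map $\theta\mapsto(v_0^*,\dots,v_N^*)\in\HH^{N+1}$ and the resulting values of $J_0,\dots,J_N$ are real-analytic on all of $(0,\infty)$.
\end{thm}

\begin{proof}
By Lemma \ref{l:saddle}, the constraint \eqref{nash} defines a nonempty closed affine subspace on which \eqref{cost} is strongly convex. So there is a unique minimizer. Brezzi's theorem \cite{Brezzi} states that, if $\mathcal C_\theta$ is onto and $\mathcal M$ is coercive on its kernel, then
$$
\begin{bmatrix}\mathcal M&\mathcal C_\theta^*\\ \mathcal C_\theta&0\end{bmatrix}
$$
is an isomorphism. Hence the Lagrange system \eqref{kkt} has a unique solution, and by convexity this solution gives the minimizer. The operator and the right-hand side of \eqref{kkt} are affine in $\theta$, and inversion of operators is analytic.
\end{proof}

In particular, the solution at a resonance is the limit of the solutions at nearby parameters, where no ties occur. This justifies the optimistic convention in Problem \ref{prob}. The resonance does affect the leader when she departs from her optimal strategy. For $\theta\notin\mathcal R$, let $\widehat J_\theta(v_0)$ be the value of $J_0$ at the unique Nash equilibrium for $v_0$.

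\begin{thm}\label{t:res}
Let $b_0\ne0$ a.e., $\theta_0\in\mathcal R$ and $d=\dim\ker(I+\theta_0\K)$.
\begin{enumerate}[(i)]
\item At $\theta_0$, the strategies $v_0$ that admit a Nash equilibrium form a closed affine subspace of $\HH_1$ of codimension $d$. For each of them, the equilibria form a $d$-dimensional affine space on which $J_0$ is unbounded below.
\item There are $v\in\HH_1$ and $c_*>0$ such that, for all $\theta\neq\theta_0$ near $\theta_0$ and all $\varepsilon\in\mathbb R$,
$$
\widehat J_\theta\big(v_0^*(\theta)\big)-\widehat J_\theta\big(v_0^*(\theta)+\varepsilon v\big)\ge\frac{c_*\,\varepsilon^2}{(\theta-\theta_0)^2}.
$$
\end{enumerate}
\end{thm}

\begin{proof}
(i) The space $\HH/\operatorname{Ran}(I+\theta_0\K)$ has dimension $d\geq1$, and by Lemma \ref{l:saddle} the map $v_0\mapsto b_0v_0$ is onto it. This proves the first statement. The second follows from Lemmas \ref{l:nash} and \ref{l:observe}.

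(ii) Take $0\ne\xi\in\ker(I+\theta_0\K^*)$ and put $v=\chi b_0\xi$. By Lemma \ref{l:control}, $v\neq0$. For $w_\theta=(I+\theta\K)^{-1}(b_0v)$,
$$
\|v\|^2=\ip{\xi}{b_0v}=\ip{(I+\theta\K^*)\xi}{w_\theta}=(1-\theta/\theta_0)\ip{\xi}{w_\theta}.
$$
Hence $|\theta-\theta_0|\,\|w_\theta\|\ge\theta_0\|v\|^2/\|\xi\|$. Since $v_0^*(\theta)$ maximizes the quadratic functional $\widehat J_\theta$, the loss equals $\frac12\varepsilon^2[\ip{q_0v}{v}+\ip{K_0w_\theta}{w_\theta}]$. As $(v,w_\theta)\in\ker\mathcal C_\theta$, the coercivity in Lemma \ref{l:saddle} completes the proof.
\end{proof}

\section{Conclusions}

For the scalar LQ-MF-SSDG with the mean-field term \eqref{mean} and nonvanishing control coefficients, we have determined what the equal-efficiency condition of \cite{GHW} is needed for. If the exit time is deterministic, it can be dropped. If the exit time is random, proportionality of the efficiencies up to the last possible exit time is exactly what guarantees a Nash equilibrium for all other data. The optimistic Stackelberg solution needs no such condition, because every singular mode of the followers' game can be both detected and influenced by the leader before she exits.

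Several questions remain. We have shown that $\mathcal R$ is discrete, but we do not know whether it can be infinite or how large $d$ can be. Our solution is in open-loop form, and we have not addressed the feedback representation asked for in \cite{GHW}. Finally, the global solvability of \eqref{ric} uses the scalar state, so an extension of Theorem \ref{t:leader} to vector states would require a separate treatment of the second stage.

\end{document}
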